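\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\tp}{\operatorname{top}}
\newcommand{\Lb}{\bar L}

\title{The No-Show Paradox in Transitive Proxy Voting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transitive proxy voting (or `liquid democracy') is often recommended as a way of encouraging participation. When voters rank their proxies, however, a voter who turns out also takes over votes which would have gone to backup proxies. We show that this makes the no-show paradox all but unavoidable for deterministic rules with at least three alternatives.

There are two main results. Both hold for every proxy mechanism in Harding's model, and neither assumes anonymity or neutrality. First, in a finite society of at least 82 voters, a unanimous rule under which nobody can gain by abstaining has a near-dictator. Whenever she takes part and at least twelve voters abstain, the winner is her first or second choice, and it is her first choice if two other voters cast her ballot. Second, suppose that electorates are unbounded and that a large enough unanimous group overrules any fixed number of dissenters. Then the paradox occurs in an election with only two delegating voters if there are three alternatives, and with only one if there are more. Both numbers are optimal.
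\end{abstract}

\section{Introduction}

In transitive proxy voting, each voter either casts a ballot or passes her vote to a proxy, who may pass it on again. One of the oldest arguments for proxy voting is that it raises turnout (Miller 1969, Alger 2006). For the same reason, many models let a voter rank several proxies, so that her vote is not lost when her first choice stays at home.

Harding (2022) gives a model of this kind for elections with any number of alternatives. She proves that scoring rules on three alternatives lose their monotonicity in it, under two conditions on proxy selection. She closes by suggesting that the model could be used to challenge the claim about participation. This paper takes up that suggestion, using the standard formal test: no voter should obtain a better outcome by abstaining. In a classical vote, every scoring rule passes this test. In a proxy vote it can go wrong.

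\paragraph{Example.} The rule is Borda. Seven voters cast $c\succ b\succ a$, and Bob casts $b\succ a\succ c$. Three undecided voters name Alice as their proxy and Bob as their backup. Alice's preference is $a\succ b\succ c$. If she abstains, the scores of $a,b,c$ are $4,15,14$, and $b$ wins. If she votes, they are $9,13,14$, and her worst alternative wins.

\medskip
There are two natural responses to such an example.

\paragraph{Choosing a Better Rule.} One might change the voting rule, or the mechanism which says who may represent whom. Theorem~\ref{dictator} shows that, with at least three alternatives and 82 potential voters, a unanimous rule can avoid the paradox only by making one voter almost a dictator. Together with any nine others, she overrules the rest of society. If at least twelve voters abstain, she needs only two others, and on her own she secures her first or second choice.

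\paragraph{Limiting Delegation.} One might instead blame `super-voters', long chains or delegation cycles. Theorem~\ref{threshold} shows that none of these is needed. It concerns rules on unbounded electorates under which a sufficiently large unanimous group overrules any fixed number of dissenters. With $m$ alternatives, such a rule can protect every voter who carries at most $k$ delegated votes if and only if $k(m-2)\leq1$. With four or more alternatives, the paradox arises in an election where a single voter delegates and everybody else votes directly.

\medskip
Section~\ref{related} discusses earlier work and Section~\ref{model} sets out the model. Section~\ref{sec:dictator} proves the first result. Section~\ref{sec:threshold} proves the second, and draws consequences for other models of delegation and for classical manipulation.

\section{Related Work}\label{related}

\subsection{The No-Show Paradox}

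The paradox was named by Fishburn and Brams (1983). Moulin (1988) proves that every Condorcet consistent rule suffers from it, given four alternatives and enough voters; Brandt, Geist and Peters (2017) determine how many voters are needed. No such theorem can cover all reasonable classical rules, because scoring rules are immune. The results below show that backup proxies remove this way out.

Since proxies compete for delegations, a proxy's decision to turn out also resembles a candidate's decision to run, studied by Dutta, Jackson and Le Breton (2001). In their setting withdrawal removes an alternative. Here the alternatives are fixed.

\subsection{Participation with Ranked Proxies}

Kotsialou and Riley (2020) define two axioms. \emph{Guru participation} says that a voter is not harmed by receiving a delegation. \emph{Cast participation} says that she is not harmed by casting a ballot rather than abstaining. They study the first axiom for voting rules which are assumed to satisfy the second. Brill et al.\ (2022) extend their analysis of guru participation to a large class of delegation rules. The axiom studied here is cast participation, and the question is whether it can be satisfied at all.

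\subsection{Sincere Copies and Strategic Ballots}

The closest work mathematically is by Berker et al.\ (2026). They ask how many extra copies of a sincere ballot are needed to do as well as one strategic ballot. They show that $m-2$ copies suffice for Borda, and that no anonymous surjective rule has a smaller bound valid for all electorate sizes. The constant in Theorem~\ref{threshold} is theirs, and its positive half is essentially their calculation for Borda. Their lower bound also applies Sperner's lemma to cyclic profiles, as Section~\ref{sec:threshold} does.

Their theorem does not give the results here, for two reasons. Their strategic voter may cast any ballot, whereas a lone delegator who follows a proxy can only duplicate a ballot already cast. And they assume anonymity. In place of their analysis of the local geometry of ties, we compare cyclic profiles with reversed ones and use an area estimate. Combined with Ramsey's theorem, this needs no anonymity. As a by-product, Corollary~\ref{leverage} extends their lower bound to non-anonymous rules which satisfy our majority condition.

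\section{Introducing the Model}\label{model}

\subsection{Notation}

Let $A$ be a set of $m\geq2$ alternatives and $V$ a set of potential voters. A \emph{ballot} is a linear order $L$ on $A$. Its first alternative is $\tp(L)$, and $a\succeq_L b$ means that $a=b$ or $L$ ranks $a$ above $b$. We write $(ab\cdots)$ for a ballot with $a$ first and $b$ second, $(c\cdots a)$ for one with $c$ first and $a$ last, and so on. The unnamed alternatives are placed in some fixed order.

A \emph{profile} $R$ assigns a ballot to each member of a finite non-empty electorate $N\subseteq V$. The voters outside $N$ are \emph{absent}. A \emph{social choice function}, or rule, $f$ assigns one winner to every profile. It may depend on the names of the voters.

\subsection{Properties of Social Choice Functions}

\begin{definition}[Unanimity]
$f$ is \emph{unanimous} if $\tp(L)$ wins whenever all participants cast $L$.
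\end{definition}

\begin{definition}[Overwhelming Majority (OM)]
Let $V=\mathbb N$. Then $f$ satisfies \emph{OM} if for every $h$ there is a $K$ such that, for every $L$, $\tp(L)$ wins whenever at least $K$ voters cast $L$ and at most $h$ voters cast other ballots.
\end{definition}

\noindent The name is borrowed from a related axiom of Myerson (1995). No bound is placed on how fast $K$ grows with $h$. Plurality, Borda, instant runoff and all Condorcet consistent rules satisfy OM.

\subsection{Proxy Votes}

We use the model of Harding (2022), letting the electorate vary. Each $i\in N$ submits a strict partial order $P_i$ on $A$, a ranking $S_i$ of the voters, and a default ballot $D_i\supseteq P_i$. Call $i$ \emph{decided} if $P_i$ is linear. A \emph{proxy mechanism} $g$ gives each voter a set $g(\boldsymbol P,i)\subseteq N$ of permitted proxies, subject to three conditions:
\begin{enumerate}
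\item if $P_i=\emptyset$, then $g(\boldsymbol P,i)=N\setminus\{i\}$;
\item if $i$ is decided, then $g(\boldsymbol P,i)=\{i\}$;
\item if $i$ is undecided, then $i\notin g(\boldsymbol P,i)$.
\end{enumerate}
For example, \texttt{UNIV} permits an undecided voter $i$ to choose any $j\neq i$, while \texttt{SUBSET} permits those $j\neq i$ with $P_i\subseteq P_j$.

A decided voter casts $P_i$. An undecided voter delegates to her $S_i$-best permitted proxy. If she has none, or if she lies on a delegation cycle, she casts $D_i$. Otherwise she casts the same ballot as her proxy. The outcome is obtained by applying $f$ to the resulting profile. The \emph{followers} of a decided voter $i$ are the other voters whose delegation chains end at $i$.

\subsection{Participation}

When $i$ \emph{abstains}, she is deleted from the electorate and from the proxy rankings. The other submissions are unchanged, and delegations are resolved afresh.

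\begin{definition}[Participation]
A pair $(f,g)$ satisfies \emph{participation} if, in every proxy vote with at least two voters, each decided voter weakly prefers the outcome to the outcome when she abstains. It satisfies \emph{$k$-participation} if this holds for each decided voter with at most $k$ followers.
\end{definition}

\noindent Nothing is required for undecided voters, which makes the negative results stronger. The next definition describes what $f$ sees when voters turn out.

\begin{definition}[Extension]
Let $R$ and $R'$ be profiles on $N$ and $N'\supsetneq N$. The members of $N'\setminus N$ are \emph{entrants}, and the members of $N$ whose ballots differ in $R$ and $R'$ are \emph{converts}. We call $R'$ an \emph{$L$-extension} of $R$ if all entrants and converts cast $L$ in $R'$.
\end{definition}

\begin{lemma}\label{entry}
Let $R'$ be an $L$-extension of $R$. Then $f(R')\succeq_L f(R)$ in each of the following cases.
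\begin{itemize}
\item[(a)] $(f,g)$ satisfies $k$-participation, there are at most $k$ converts per entrant, and every ballot which occurs in $R$ also occurs in $R'$.
\item[(b)] $(f,g)$ satisfies participation, and at least three voters cast $L$ in $R'$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) For each convert $j$, some voter $p(j)$ casts $R_j$ in $R'$. Since $R_j\neq L$, this voter is neither an entrant nor a convert. Assign the converts to the entrants, at most $k$ to each, and add the entrants one at a time. When $i$ is added, let each convert $j$ assigned to her submit the empty order and rank $i$ first and $p(j)$ second. Let $i$ submit $L$, and let everyone else submit her current ballot as a decided voter. Whatever $g$ is, these converts cast $L$ if $i$ takes part and their old ballots if she abstains. So each step weakly improves the winner according to $L$.

(b) Add all entrants but one, $i$, using (a) with no converts. Let $T$ be the set of voters other than $i$ who cast $L$ in $R'$. Since $|T|\geq2$, we can arrange $T$ in a cycle. Let each member of $T$ submit the empty order, rank $i$ first and her successor second, and use her current ballot as her default. Everyone else is decided. The resulting profile is $R'$ if $i$ takes part, and the current profile if she abstains.
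\end{proof}

\noindent We will also read the lemma backwards. For instance, suppose that participation holds and at least three voters cast $L$. If one or more of them leave, and the rest of them change their ballots in any way, the winner can only stay the same or fall in $L$.

\section{Participation: An Impossibility Result}\label{sec:dictator}

\begin{theorem}\label{dictator}
Let $m\geq3$ and $82\leq|V|<\infty$. Suppose that $f$ is unanimous and that $(f,g)$ satisfies participation. Then there is a voter $d$ such that the following hold in every profile in which $d$ takes part.
\begin{itemize}
\item[(i)] If nine other voters cast the same ballot as $d$, her first choice wins.
\item[(ii)] If at least twelve voters are absent, her first or second choice wins.
\item[(iii)] If at least twelve voters are absent and two other voters cast the same ballot as $d$, her first choice wins.
\end{itemize}
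\end{theorem}

\noindent In particular, no anonymous and unanimous rule satisfies participation in such a society. The proof adapts the method of decisive coalitions (Arrow 1963). The difficulty is that participation never compares two profiles on the same electorate. Every step adds or removes a voter, and these losses must not accumulate.

We assume the hypotheses of the theorem until its proof is complete. Lemma~\ref{entry} is used throughout, always with no converts or with at least three voters casting the relevant ballot. Adding voters without converts, starting from a unanimous profile, gives two facts.
\begin{itemize}
\item[(F1)] If every participant ranks a non-empty set $B$ above $A\setminus B$, the winner lies in $B$.
\item[(F2)] If the ballots cast are exactly $L$ and $L'$, the winner is at least as high in $L$ as $\tp(L')$.
\end{itemize}

\subsection{Decisive Coalitions}

A set $C\subseteq V$ \emph{forces} $a$ if $a$ wins whenever all members of $C$ cast a common ballot with $a$ first. The other voters may cast any ballots or be absent. The set is \emph{decisive} if it forces every alternative. Note that $V$ is decisive, supersets of decisive sets are decisive, and any two decisive sets intersect.

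Say that $C$ \emph{prevails with} $a$ if $a$ wins some profile in which at least one member of $C$ is absent, and all members of $V\setminus C$ cast a common ballot which does not have $a$ first.

\begin{lemma}\label{expand}
Suppose that $C$ prevails with some alternative, $|C|\geq3$ and $|V\setminus C|\geq6$. Then adding any four voters to $C$ gives a decisive set.
\end{lemma}

\begin{proof}
Write $E=V\setminus C$, and let $e_1,\dots,e_4\in E$ be distinct. Take a profile in which $C$ prevails with $a$, and let $c\neq a$ be the first choice of $E$ there.

Let all of $C$ enter or convert to $(ac\cdots)$. Then $a$ still wins. Next let $e_1$ leave and the rest of $E$ switch to $(c\cdots a)$. The winner cannot rise in the old ballot of $E$, so it is not $c$. By (F2), it is $a$. Since $a$ is last in $(c\cdots a)$, another backward step gives:
\begin{itemize}
\item[($*$)] $a$ wins whenever $C$ casts $(ac\cdots)$ and $e_1,e_2$ are absent, whatever the other voters do.
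\end{itemize}
Letting $e_1,e_2$ enter with any ballot that has $a$ first, and converting $C$ to it, we see that $C'=C\cup\{e_1,e_2\}$ forces $a$. So far we have needed only $|E|\geq4$.

Now take $b\neq a$ and choose $c'\notin\{a,b\}$. In ($*$), let $V\setminus C'$ cast $(c'b\cdots)$. Let $e_1$ enter with $(ba\cdots)$ and convert $C$. The new winner lies in $\{b,a\}$, and by (F2) it lies in $\{c',b\}$. So it is $b$. As $e_2$ is still absent, $C'$ prevails with $b$. Since $|V\setminus C'|\geq4$, the previous paragraph applies to $C'$ and shows that $C'\cup\{e_3,e_4\}$ forces $b$.
\end{proof}

Call a set of nine voters a \emph{team}.

\begin{lemma}\label{split}
Let $Q$ be a team.
\begin{itemize}
\item[(a)] If $V\setminus Q$ is partitioned into possibly empty sets $X,Y,Z$, then one of $X\cup Q$, $Y\cup Q$, $Z\cup Q$ is decisive.
\item[(b)] If $X,Y,Q$ are disjoint and $X\cup Y$ is decisive, then $X\cup Q$ or $Y\cup Q$ is decisive.
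\item[(c)] If $C,C'$ are decisive and both are disjoint from $Q$, then $(C\cap C')\cup Q$ is decisive.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Give three members of $Q$ to each part, obtaining a partition $X',Y',Z'$ of $V$. Let these sets cast $(abc\cdots)$, $(bca\cdots)$ and $(cab\cdots)$ respectively. By (F1) the winner is $a$, $b$ or $c$. The cases are symmetric, so suppose that it is $a$. Let some $y\in Y'\cap Q$ leave, and let the rest of $Y'$ switch to $(cab\cdots)$. The winner cannot become $b$ or $c$, so by (F1) it remains $a$. Thus $C=X'\cup\{y\}$ prevails with $a$.

The set $Q\setminus C$ has five members. If $Y\cup Z\neq\emptyset$, Lemma~\ref{expand} shows that $X\cup Q$ is decisive. Otherwise $X\cup Q=V$.

(b) Apply (a). The third possibility is excluded because $Z\cup Q$ is disjoint from $X\cup Y$.

(c) Apply (b) to $C\cap C'$ and $C\setminus C'$. The set $(C\setminus C')\cup Q$ is disjoint from $C'$, so it is not decisive.
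\end{proof}

\subsection{Finding the Near-Dictator}

\begin{proof}[Proof of Theorem~\ref{dictator}]
\textbf{Part (i).} Let $C_0$ be a decisive set of minimum size. Lemma~\ref{split}(a), with nearly equal parts, gives
\[
|C_0|\leq\lceil(|V|-9)/3\rceil+9\leq|V|-9.
\]
So there is a team outside $C_0$. Halving $C_0$ in Lemma~\ref{split}(b) gives $|C_0|\leq\lceil|C_0|/2\rceil+9$, and hence $|C_0|\leq19$.

Call $X\subseteq C_0$ \emph{dominant} if $X\cup Q$ is decisive for every team $Q$ disjoint from $X$. The set $C_0$ is dominant. The empty set is not, as there are two disjoint teams. Let $X$ be a minimal dominant set. It suffices to show that $X$ is a singleton.

Suppose instead that $X$ is partitioned into non-empty sets $X_1,X_2$. Choose disjoint teams $Q_1,\dots,Q_4$ outside $X$. Apply Lemma~\ref{split}(b) to $X_1$ and $X_2\cup Q_1$, with the team $Q_2$. It follows that $X_j\cup Q_1\cup Q_2$ is decisive for some $j$. Likewise $X_{j'}\cup Q_3\cup Q_4$ is decisive for some $j'$. These two sets intersect, so $j=j'$.

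Let $Q$ be any team disjoint from $X_j$. Since $|V|\geq19+7\cdot9$, there are disjoint teams $Q_5,Q_6$ which avoid $X,Q,Q_1,\dots,Q_4$. By Lemma~\ref{split}(c), both $X_j\cup Q_5$ and $X_j\cup Q_6$ are decisive. By the same lemma, so is $X_j\cup Q$. Thus $X_j$ is dominant, contradicting minimality. We conclude that $X=\{d\}$ for some voter $d$.

\medskip\noindent\textbf{Part (ii).} Let $d$ cast a ballot $L$ with $a$ first and $b$ second. Suppose that $w\notin\{a,b\}$ wins a profile $R$ with at least twelve absentees. Choose a set $Z$ of ten absentees and two further absentees $y,z$. Put $Y=V\setminus(Z\cup\{d,y,z\})$. In what follows $d$ always casts $L$, and other voters who are not mentioned are absent.

If $Y\cup Z$ casts a common ballot with $w$ first, then $w$ wins, since this profile extends $R$. The same holds with $b$ in place of $w$. To see this, first let $Y$ and one member of $Z$ cast $(bw\cdots)$. This extends $R$, so the winner lies in $\{b,w\}$. By (F2) it lies in $\{a,b\}$, so it is $b$. Now let the rest of $Z$ enter with the desired ballot, converting everyone but $d$.

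Consider the profile in which $Y\cup\{y\}$ casts $(wb\cdots)$ and $Z$ casts $(ba\cdots)$. It extends the profile in which $Y\cup Z$ casts $(ba\cdots)$, so its winner lies in $\{w,b\}$. It also extends the profile in which $Y\cup\{y\}$ casts $(wb\cdots)$ and nine members of $Z$ cast $L$. There $a$ wins by (i), so its winner lies in $\{b,a\}$. Hence its winner is $b$. Letting $z$ enter and convert $Z$, we find that $b$ wins when
\[
Y\cup\{y\}\text{ casts }(wb\cdots)\qquad\text{and}\qquad Z\cup\{z\}\text{ casts }(bw\cdots).
\]
Since $|Y|\geq10$, we can exchange $(Y,y,w)$ with $(Z,z,b)$ in this paragraph. This shows that $w$ wins the same profile, a contradiction.

\medskip\noindent\textbf{Part (iii).} Let $d,x,x'$ cast $L$, with $a$ first and $b$ second, and let at least twelve voters be absent. By (ii), we need only rule out that $b$ wins. Suppose that it does. Keep eleven of the absentees absent, and let all remaining voters other than $d,x,x'$ enter or convert to $(ba\cdots)$. Then $b$ still wins.

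Now let $x'$ leave, and let $d,x$ switch to $(ac\cdots)$ for some $c\notin\{a,b\}$. The winner cannot rise in $L$, so it is not $a$. Twelve voters are absent, so by (ii) it is $c$. But (F2) puts it in $\{b,a\}$, a contradiction.
\end{proof}

\subsection{The Conclusion Cannot Be Full Dictatorship}

The numbers 82, nine and twelve have not been optimised. The other two qualifications in the theorem are necessary.

\begin{proposition}
In Theorem~\ref{dictator}, `first or second' cannot be replaced by `first' in (ii), and `two' cannot be replaced by `one' in (iii).
\end{proposition}

\begin{proof}
Order $V$ by seniority, with $d$ most senior, and fix $L^*=(ab\cdots)$. Let $f$ elect the first choice of the most senior participant, with one exception. It elects $b$ if $d$ casts $L^*$, a second most senior participant exists and ranks $b$ above $a$, and at most one participant besides $d$ ranks $a$ above $b$. This rule is unanimous, and $d$ is the only voter satisfying (i). It violates both strengthened statements. We check that $(f,\texttt{UNIV})$ satisfies participation.

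Let $i$ be a decided voter with ballot $L$, and let $T$ consist of $i$ and her followers. If $i$ abstains, no ballot outside $T$ changes.

If $d$ is absent, then either $\tp(L)$ wins or the abstention changes nothing. If $d$ takes part and $d\notin T$, the winner can change only if $d$ casts $L^*$. It is then $a$ or $b$, and the presence of $i$ can only favour the one she prefers.

Finally, let $d\in T$. Then $\tp(L)$ wins unless $L=L^*$ and the exception applies. In that case we must show that $a$ loses when $i$ abstains. If $i=d$, the winner becomes the first choice of the second most senior participant, who is outside $T$ and ranks $b$ above $a$. If $i\neq d$, then $T=\{i,d\}$ and all other participants rank $b$ above $a$. When $i$ abstains, $d$ inherits one of their ballots, so again $a$ loses.
\end{proof}

\section{Limiting Delegation}\label{sec:threshold}

The proof of Theorem~\ref{dictator} uses voters with many followers, and it uses default ballots in cycles. This section dispenses with both. From now on $V=\mathbb N$.

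\begin{theorem}\label{threshold}
Let $m\geq2$ and $k\geq0$ be integers. There is a pair $(f,g)$ which satisfies $k$-participation, with $f$ satisfying OM, if and only if
\[
k(m-2)\leq1.
\]
If $k(m-2)>1$ and $f$ satisfies OM, then for every $g$ some violation of participation has the following form. At most $k$ voters are undecided. Each of them submits the empty order, ranks the voter who gains by abstaining first, and ranks another decided voter second.
\end{theorem}

\noindent OM cannot be replaced here by unanimity, even for anonymous rules. The rule which elects the alphabetically first alternative that somebody ranks first has no violation of the stated form.

The negative half follows from a statement about $f$ alone. Call an extension \emph{conservative} if the same set of ballots occurs in both profiles.

\begin{definition}[Stability]
Let $\lambda>0$. A rule $f$ is \emph{$\lambda$-stable} if there is an $\ell\geq1$ such that $f(R')\succeq_L f(R)$ whenever $R'$ is a conservative $L$-extension of $R$ with at least $\ell$ entrants and at most $\lambda$ converts per entrant.
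\end{definition}

\begin{theorem}\label{stable}
If $f$ satisfies OM and is $\lambda$-stable, then $\lambda(m-2)\leq1$.
\end{theorem}

\noindent We build one family of profiles from the rotations of a ranking, and another from their reversals. Stability forbids certain pairs of outcomes, one from each family (Lemma~\ref{conflict}). Sperner's lemma supplies profiles of every scale at which each alternative wins (Lemma~\ref{sperner}). An area estimate then shows that a forbidden pair must occur.

\subsection{Two Families of Profiles}

Suppose for a contradiction that $f$ satisfies OM and is $\lambda$-stable, with parameter $\ell$, where $\lambda(m-2)>1$. In particular, $m\geq3$. Write $A=\{a_1,\dots,a_m\}$, with indices modulo $m$. Let
\[
L_t:\quad a_t\succ a_{t+1}\succ\dots\succ a_{t-1},
\]
and let $\Lb_t$ be the reverse of $L_t$. These $2m$ ballots are distinct.

Put $\theta=\lambda/(1+\lambda)$, so that $1/(m-1)<\theta<1$. Choose constants in the following order.
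\begin{itemize}
\item A real number $r$ with $1/\theta<r<m-1$.
\item An integer $M\geq m$ with
\begin{equation}\label{M}
\frac{m}{r+1}M^2>M^2+2(m+1)M.
\end{equation}
\item $q=M!$ and $H=qM$.
\item An integer $J$ with $Jq(\theta-1/r)\geq10H$ and $Jq(1-\theta)\geq\ell$.
\item An integer $K\geq\ell$ which witnesses OM for $h=2m+Jqm+10H$.
\end{itemize}

We describe profiles by words whose letters are ballots; exponents denote repetition. The symbols $x,y$ will denote vectors in $\mathbb Z_{\geq0}^m$ whose coordinate sums $|x|,|y|$ lie between $1$ and $M$. For $n\geq1$, put
\begin{align*}
G(x,n)&=L_1^{2H}L_2^{H}\;\bigl(L_1^{qx_1}\cdots L_m^{qx_m}\bigr)^n\;L_3^{2H},\\
\bar G(y,n)&=\Lb_3^{2H}\;\bigl(\Lb_1^{qy_1}\cdots\Lb_m^{qy_m}\bigr)^n\;\Lb_2^{H}\Lb_1^{2H}.
\end{align*}
Each word has a \emph{periodic part} between a left and a right \emph{margin}. Its margins contain $5H$ letters in total. With $\mathbf 1=(1,\dots,1)$, put
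\[
W(x)=G(\mathbf 1,J)\,G(x,K),\qquad \bar W(y)=\bar G(\mathbf 1,J)\,\bar G(y,K).
\]
Let the \emph{panel} $\Pi$ be a word listing each of the $2m$ ballots once.

A profile \emph{spells} a word if its ballots, read in increasing order of the voters, form that word. Ramsey's theorem (Ramsey 1930) says that, for any finite colouring of the $n$-element subsets of an infinite set, some infinite subset has all its $n$-element subsets of one colour. Apply it successively to the finitely many words $\Pi W(x)$ and $\Pi\bar W(y)$, colouring each electorate of the right size by the winner when it spells that word. We obtain an infinite $V'\subseteq V$ such that all profiles within $V'$ which spell $\Pi W(x)$ have the same winner $F(x)$, and all which spell $\Pi\bar W(y)$ have the same winner $\bar F(y)$.

\subsection{Comparing the Families}

Call $(x,y)$ \emph{$t$-balanced} if
\[
ry_t\leq|x|-x_t\qquad\text{and}\qquad rx_t\leq|y|-y_t.
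\]
Note that $(\mathbf 1,\mathbf 1)$ is $t$-balanced for every $t$. The next lemma decides which voters two profiles will have in common. The matching must preserve order because $f$ need not be anonymous.

\begin{lemma}\label{matching}
If $(x,y)$ is $t$-balanced, there is an order-preserving partial matching between the positions of $W(x)$ and those of $\bar W(y)$ with the following properties.
\begin{itemize}
\item[(a)] Every occurrence of $L_t$ or $\Lb_t$ is matched, and each matched pair contains exactly one of these two letters.
\item[(b)] For $s\neq t$, at least $\ell$ occurrences of $L_s$ are unmatched, and there are at most $\lambda$ matched occurrences per unmatched one. The same holds for $\Lb_s$.
\end{itemize}
\end{lemma}

\begin{proof}
We first match $G(x,n)$ with $\bar G(y,n)$. Let $T_1,\dots,T_n$ be the possibly empty blocks $L_t^{qx_t}$ in the periodic part of $G(x,n)$, and let $U_j$ be the gap between $T_j$ and $T_{j+1}$. Define $\bar T_j$ and $\bar U_j$ likewise in $\bar G(y,n)$. Each of these blocks has at most $H$ letters.

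A gap $U_j$ contains $qx_s$ copies of $L_s$ for each $s\neq t$. We can match a block $\Lb_t^{qy_t}$ into it by using
\[
qx_s\,\frac{y_t}{|x|-x_t}\leq\frac{qx_s}{r}
\]
copies of each $L_s$. This number is an integer because $q=M!$. (If $|x|=x_t$, then $y_t=0$ and there is nothing to match.) In the same way, a block $L_t^{qx_t}$ can be matched into a gap $\bar U_j$. There are two cases. In each, the pieces are listed from left to right in both words.

\medskip\noindent\textbf{Case 1: $t\notin\{1,3\}$.}
\begin{itemize}
\item Match the copies of $L_t$ in the left margin of $G$, followed by $T_1$, into $\Lb_3^{2H}$.
\item For $j=1,\dots,n-1$, match $\bar T_j$ into $U_j$, and then $T_{j+1}$ into $\bar U_j$.
\item Match $\bar T_n$, followed by the copies of $\Lb_t$ in the right margin of $\bar G$, into $L_3^{2H}$.
\end{itemize}

\noindent\textbf{Case 2: $t\in\{1,3\}$.}
\begin{itemize}
\item In the left margins, match $L_1^{2H}$ with $\Lb_3^{2H}$. Then match $\bar T_1$ into $L_2^H$.
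\item For $j=1,\dots,n-1$, match $T_j$ into $\bar U_j$, and then $\bar T_{j+1}$ into $U_j$.
\item Match $T_n$ into $\Lb_2^H$. Then, in the right margins, match $L_3^{2H}$ with $\Lb_1^{2H}$.
\end{itemize}

Use this construction for $G(\mathbf 1,J),\bar G(\mathbf 1,J)$ and for $G(x,K),\bar G(y,K)$. The combined matching preserves order and satisfies (a). For $s\neq t$, the periodic parts of $W(x)$ contain $n_s=Jq+Kqx_s$ copies of $L_s$. By the choice of $J$, the number of matched copies in $W(x)$ is at most
\[
n_s/r+10H\leq\theta n_s.
\]
So at least $(1-\theta)n_s\geq\ell$ copies are unmatched. Since $\theta/(1-\theta)=\lambda$, this gives (b) for $L_s$. The count for $\Lb_s$ is the same.
\end{proof}

For fixed $t$ and $1\leq j\leq m-1$, write $B_j=\{a_{t-j},\dots,a_{t-1}\}$. These sets increase from $\{a_{t-1}\}$ to $A\setminus\{a_t\}$. The set $B_j$ occupies the first $j$ places of $L_{t-j}$, and hence the last $j$ places of $\Lb_{t-j}$.

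\begin{lemma}\label{conflict}
If $(x,y)$ is $t$-balanced and $\bar F(y)=a_{t-1}$, then $F(x)\neq a_t$.
\end{lemma}

\begin{proof}
Take the matching of Lemma~\ref{matching}, and also match the two panels with each other. Since the matching preserves order, the two sequences of positions can be merged into one, with matched positions identified. Assign increasing members of $V'$ to the merged sequence. This gives profiles $R$ and $\bar R$ which spell $\Pi W(x)$ and $\Pi\bar W(y)$, and whose common voters are exactly the panel and the other matched positions.

We transform $\bar R$ into $R$ without touching the panel, so that every extension below is conservative. Initially the winner lies in $B_1$. For $j=1,\dots,m-1$, put $s=t-j$ and take two steps.
\begin{enumerate}
\item The unmatched voters who cast $L_s$ in $R$ enter. The matched voters who cast $L_s$ in $R$ convert to it from $\Lb_t$. By Lemma~\ref{matching}(b) and stability, the winner cannot fall in $L_s$. So it stays in $B_j$.
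\item The unmatched voters who cast $\Lb_s$ in $\bar R$ leave. The matched voters who cast $\Lb_s$ in $\bar R$ switch to $L_t$. The profile before this step is an $\Lb_s$-extension of the profile after it. By Lemma~\ref{matching}(b) and stability, the winner cannot rise in $\Lb_s$. So it stays in $B_j$.
\end{enumerate}
By Lemma~\ref{matching}(a), the final profile is $R$. Its winner lies in $B_{m-1}$, which excludes $a_t$.
\end{proof}

\subsection{Finding a Forbidden Pair}

\begin{lemma}\label{sperner}
For each integer $n$ with $1\leq n\leq M$, there are vectors $x^{n,t},y^{n,t}$ $(t=1,\dots,m)$, each with coordinate sum $n$, such that
\[
F(x^{n,t})=a_t,\qquad\bar F(y^{n,t})=a_{t-1},\qquad\sum_t x^{n,t}_t\leq n+m,\qquad\sum_t y^{n,t}_t\leq n+m.
\]
\end{lemma}

\begin{proof}
We first show that $x_t=0$ implies $F(x)\neq a_t$. Fix a profile in $V'$ which spells $\Pi W(x)$. Group the voters in the periodic part of $G(x,K)$ by ballot. Every non-empty group has at least $K$ members, and there are $h$ other voters, including the panel.

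Let $j_0\geq1$ be least with $x_{t-j_0}>0$. Start with the $h$ other voters and the group casting $L_{t-j_0}$. By OM, the winner is $a_{t-j_0}\in B_{j_0}$. Add the non-empty groups casting $L_{t-j}$ for $j=j_0+1,\dots,m-1$, in that order. By stability, the winner after step $j$ lies in $B_j$. As $x_t=0$, this rebuilds the whole profile, so $F(x)\neq a_t$.

Similarly, $y_t=0$ implies $\bar F(y)\neq a_{t-1}$. Here we use the ballots $\Lb_{t+j}$ and their initial segments $\{a_t,\dots,a_{t+j-1}\}$, for $j=1,\dots,m-1$.

Take the standard (Freudenthal) triangulation of the simplex $\{x\in\mathbb R^m_{\geq0}:|x|=n\}$. Its vertices are the integer points, and two vertices of a cell differ by at most one in each coordinate. Label $x$ with $t$ if $F(x)=a_t$. Sperner's lemma (Sperner 1928) says that, if the label $t$ is used only where $x_t>0$, some cell carries all $m$ labels. Let $x^{n,t}$ be the vertex of this cell with label $t$. Then
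\[
\sum_t x^{n,t}_t\leq\sum_t\bigl(x^{n,1}_t+1\bigr)=n+m.
\]
The vectors $y^{n,t}$ are obtained in the same way, labelling $y$ with $t$ if $\bar F(y)=a_{t-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
For real $\sigma\in(0,M]$, put $\xi_t(\sigma)=x_t^{\lceil\sigma\rceil,t}$ and $\eta_t(\sigma)=y_t^{\lceil\sigma\rceil,t}$. Lemma~\ref{sperner} gives
\begin{equation}\label{sum}
\sum_t\bigl(\xi_t(\sigma)+\eta_t(\sigma)\bigr)\leq2(\sigma+m+1).
\end{equation}
Consider the quadrilateral
\[
\Omega=\{(u,v):u>0,\ v>0,\ u+rv\leq M,\ ru+v\leq M\}.
\]
Since $r>1$, its corners are $(0,0)$, $(\frac Mr,0)$, $(\frac M{r+1},\frac M{r+1})$ and $(0,\frac Mr)$. Its area is $M^2/(r(r+1))$.

Fix $t$. We claim that every $(u,v)\in\Omega$ satisfies
\begin{equation}\label{cover}
u<\xi_t(u+rv)\qquad\text{or}\qquad v<\eta_t(ru+v).
\end{equation}
Suppose not, and put $x=x^{\lceil u+rv\rceil,t}$ and $y=y^{\lceil ru+v\rceil,t}$. Then $x_t\leq u$ and $y_t\leq v$, so
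\[
|x|-x_t\geq rv\geq ry_t\qquad\text{and}\qquad|y|-y_t\geq ru\geq rx_t.
\]
Thus $(x,y)$ is $t$-balanced. But $F(x)=a_t$ and $\bar F(y)=a_{t-1}$, contrary to Lemma~\ref{conflict}.

The change of variables $(u,v)\mapsto(u,u+rv)$ multiplies areas by $r$. So the part of $\Omega$ which satisfies the first inequality in \eqref{cover} has area at most $\frac1r\int_0^M\xi_t$. Likewise, the part which satisfies the second has area at most $\frac1r\int_0^M\eta_t$. Hence
\[
\frac{M^2}{r+1}\leq\int_0^M\bigl(\xi_t(\sigma)+\eta_t(\sigma)\bigr)\,d\sigma.
\]
Summing over $t$ and using \eqref{sum} gives $\frac m{r+1}M^2\leq M^2+2(m+1)M$. This contradicts \eqref{M}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{threshold}]
Let $k(m-2)>1$, and let $f$ satisfy OM. The proof of Lemma~\ref{entry}(a) uses only proxy votes of the form described in the theorem. If none of them violated participation, $f$ would be $k$-stable, contrary to Theorem~\ref{stable}.

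Now let $k(m-2)\leq1$. Take Borda with a fixed tie-breaking order, which satisfies OM, and take $g=\texttt{SUBSET}$. When a decided voter $i$ turns out, the only other ballots which can change are those of her followers. Suppose that she has at most $k$ followers and prefers $a$ to $b$. Her own ballot adds at least $1$ to the score of $a$ minus the score of $b$. Each follower's contribution to this difference changes from at most $m-1$ to at least $1$. So the difference rises by at least $1-k(m-2)\geq0$. If $a$ wins without her, $b$ cannot win with her.
\end{proof}

\subsection{Consequences for Other Models}

The elections in Theorem~\ref{threshold} use nothing beyond a first-choice proxy and a backup, each reached in one step. The theorem therefore transfers directly to other models of ranked delegation.

\begin{corollary}\label{ranked}
Let $m\geq3$. Consider any delegation rule under which a voter who lists two direct voters follows the first, and follows the second if the first abstains. With such a delegation rule, no voting rule satisfying OM satisfies cast participation.
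\end{corollary}

\noindent This covers both depth-first and breadth-first delegation (Kotsialou and Riley 2020).

Another way of limiting delegation is to discount delegated votes, as in the viscous democracy of Boldi et al.\ (2011). Consider the variant of our model in which decided voters have weight $1$, undecided voters have a rational weight $\alpha\in(0,1]$, and the winner depends only on the total weight behind each ballot.

\begin{corollary}\label{discount}
In this variant, $k$-participation is compatible with OM on direct votes if and only if $\alpha k(m-2)\leq1$. So for $m\geq3$, no such discount makes participation compatible with OM.
\end{corollary}

\begin{proof}
The calculation for Borda now gives $1-\alpha k(m-2)$, which proves sufficiency. For necessity, let $k\geq1$ and write $\alpha=p/p'$. Let $f(R)$ be the winner when every voter's ballot in $R$ has weight $p$. Then $f$ satisfies OM. In a conservative extension, represent each convert by $p'$ undecided voters, and every other voter by $p$ decided voters. If there are at most $\alpha k$ converts per entrant, there are at most $k$ undecided voters per decided entrant. Argue as in Lemma~\ref{entry}(a), letting any undecided voter who is not being converted at a given step follow a decided voter, other than the current entrant, who casts her current ballot. Thus $f$ is $\alpha k$-stable, and Theorem~\ref{stable} applies.
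\end{proof}

Finally, we return to the question of Berker et al.\ (2026). Say that a possibly non-anonymous rule has \emph{leverage at most $\kappa$} if the following always holds. When a voter casts $L$ and is joined by any $\kappa$ or more new voters casting $L$, the winner is at least as high in $L$ as any winner she could obtain without them by her choice of ballot.

\begin{corollary}\label{leverage}
If a rule satisfies OM and has leverage at most $\kappa\in\mathbb Z_{\geq0}$, then $\kappa\geq m-2$.
\end{corollary}

\begin{proof}
Consider a conservative $L$-extension with at least $\kappa$ entrants, and at least $\kappa$ entrants per convert. Apply the hypothesis to the converts one at a time, sharing out the entrants so that each convert receives at least $\kappa$. If there are no converts, apply it to a voter who already casts $L$. This shows that the rule is $\lambda$-stable whenever $\lambda\kappa\leq1$. Now use Theorem~\ref{stable}.
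\end{proof}

\section{Conclusion}

Backup proxies are meant to protect delegators against the abstention of their representatives. With three or more alternatives, they can also give those representatives a reason to abstain. In a large enough finite society, a unanimous rule avoids this only by having a near-dictator. For rules which satisfy OM on unbounded electorates, a cap on followers helps only if it forbids delegation altogether, or if there are three alternatives and the cap is one.

These results concern incentives in the worst case. They do not say how often the paradox occurs, or whether delegation raises turnout in practice by making voting cheaper. The elections produced by Theorem~\ref{threshold} may also be very large, and it would be useful to know how small they can be under a quantitative majority condition.

The results do identify some costs of a guarantee. If an absent proxy's votes are discarded, her turning out only adds identical ballots, and scoring rules satisfy participation again. This brings back the lost votes which backups were meant to save. Alternatively, one can give up determinism. If the winner is the first choice on a uniformly drawn ballot, then under \texttt{SUBSET} a decided voter's entry only moves probability to her favourite. Which other randomised rules satisfy participation is a natural next question.

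\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Alger, D. (2006). Voting by proxy. \emph{Public Choice} 126, 1--26.
\item Arrow, K. J. (1963). \emph{Social Choice and Individual Values}, 2nd edition. Wiley.
\item Berker, R. E., V. Conitzer, E. Hartman, J. Liu and C. Oesterheld (2026). How many votes is a lie worth? Measuring strategyproofness through resource augmentation. arXiv:2602.22838, version of November 2026.
\item Boldi, P., F. Bonchi, C. Castillo and S. Vigna (2011). Viscous democracy for social networks. \emph{Communications of the ACM} 54(6), 129--137.
\item Brandt, F., C. Geist and D. Peters (2017). Optimal bounds for the no-show paradox via SAT solving. \emph{Mathematical Social Sciences} 90, 18--27.
\item Brill, M., T. Delemazure, A.-M. George, M. Lackner and U. Schmidt-Kraepelin (2022). Liquid democracy with ranked delegations. \emph{Proceedings of AAAI}. arXiv:2112.07509.
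\item Dutta, B., M. O. Jackson and M. Le Breton (2001). Strategic candidacy and voting procedures. \emph{Econometrica} 69, 1013--1037.
\item Fishburn, P. C. and S. J. Brams (1983). Paradoxes of preferential voting. \emph{Mathematics Magazine} 56, 207--214.
\item Harding, J. (2022). Proxy selection in transitive proxy voting. \emph{Social Choice and Welfare} 58, 69--99. Posted on arXiv in July 2023.
\item Kotsialou, G. and L. Riley (2020). Incentivising participation in liquid democracy with breadth-first delegation. \emph{Proceedings of AAMAS}. arXiv:1811.03710.
\item Miller, J. C. (1969). A program for direct and proxy voting in the legislative process. \emph{Public Choice} 7, 107--113.
\item Moulin, H. (1988). Condorcet's principle implies the no show paradox. \emph{Journal of Economic Theory} 45, 53--64.
\item Myerson, R. B. (1995). Axiomatic derivation of scoring rules without the ordering assumption. \emph{Social Choice and Welfare} 12, 59--74.
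\item Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proceedings of the London Mathematical Society} 30, 264--286.
\item Sperner, E. (1928). Neuer Beweis f\"ur die Invarianz der Dimensionszahl und des Gebietes. \emph{Abhandlungen aus dem Mathematischen Seminar der Universit\"at Hamburg} 6, 265--272.
\end{list}

\end{document}
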